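# An Optimal Quasi-Polynomial-Time Approximation Algorithm for Reconciliation k-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

The *reconciliation k-median* problem asks for exactly $k$ centers in a metric space. Its objective adds a multiple of the total distance between the centers to the usual k-median cost. Spoerhase et al. (2023) gave a $(6.5+\epsilon)$-approximation and asked for better methods in special metrics, such as the Euclidean one. Under the Exponential Time Hypothesis, the added term rules out every ratio below $2$ in polynomial time, whereas the threshold for k-median is $1+2/e\approx1.736$.

We show that this separation disappears in time $n^{O(\log n)}$. Within that time we obtain a randomized $(1+2/e+\epsilon)$-approximation in every metric, and every ratio below $1+2/e$ is NP-hard. In Euclidean and $\ell_1$ spaces of any dimension, we obtain the same ratio in *polynomial* time. The guarantee holds term by term: against any set of $k$ centers, we lose a factor $1+2/e+\epsilon$ on the k-median cost and only $1+\epsilon$ on the distances between the centers. Our main tool is an LP rounding procedure that attains the optimal k-median ratio, opens exactly $k$ centers, and nearly preserves the quadratic term of the objective.

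## 1 INTRODUCTION

A committee should represent its electorate, and its members should be able to agree with one another. Ordozgoiti and Gionis (2019) combined these two aims in the reconciliation k-median problem. We are given clients $C$ and facilities $F$ in a metric space $d$, an integer $k$, and a weight $\lambda\ge0$. We must choose a set $S$ of exactly $k$ facilities that minimizes
$$\sum_{j\in C}d(j,S)+\lambda\sum_{\{i,i'\}\subseteq S}d(i,i').$$
The first sum is the *service cost* and the second is the *disagreement cost*.

Spoerhase et al. (2023) found the first constant-factor approximation for general instances. They guess an *anchor* facility and charge each center for its distance to the anchor. This turns the problem into a facility location problem at the price of a factor $2$. To our knowledge, their ratio of $6.5+\epsilon$ is the best in the literature, also for Euclidean instances and also when quasi-polynomial time is allowed.

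Since then, the approximation threshold of k-median has been shown to be $1+2/e$ (OpenAI, 2026). Better facility location algorithms cannot carry this result over through the anchor reduction, because of its factor $2$. That factor also reflects a real obstacle, since the disagreement cost encodes densest k-subgraph. So the basic question about the model remains: how much harder does clustering become when the centers must agree?

**Our Contributions.** First, we show that in quasi-polynomial time it does not become harder at all. We give a $(1+2/e+\epsilon)$-approximation that runs in time $n^{O(\log n)}$ on every $n$-point metric. The algorithm does not use $\lambda$. It produces a list of solutions that matches *every* set of $k$ centers within $1+2/e+\epsilon$ in service cost and, at the same time, within $1+\epsilon$ in disagreement cost (Theorem 2.3).

Second, we obtain the same guarantee in polynomial time for metrics of negative type. These include Euclidean, $\ell_1$ and Hamming distances in any dimension. This answers the question of Spoerhase et al. on special metrics, with a ratio that no polynomial-time algorithm achieves in general metrics under the Exponential Time Hypothesis (ETH).

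Third, we classify every constant ratio other than two boundary values. A simpler version of our algorithm gives the last row of the table below, and the lower bounds follow from known results (Section 4).

| Ratio | Complexity in general metrics |
|---|---|
| below $1+2/e$ | NP-hard |
| strictly between $1+2/e$ and $2$ | time $n^{O(\log n)}$, but not polynomial under ETH |
| above $2$ | polynomial |

In the middle row, time $n^{o(\log n)}$ would give an equally fast algorithm for detecting planted cliques.

**Our Techniques.** We supplement the anchor with a small sample of the optimal centers. The sample estimates the total distance from each facility to the optimal solution, and we impose these estimates as linear constraints. Every fractional solution that satisfies them has nearly optimal disagreement. A sample of size $O(\log n)$ always suffices, and constant size suffices for negative type.

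The main difficulty is the rounding. Disagreement is quadratic, and in general it is neither convex nor concave, so preserving the opening probabilities is not enough. In the rounding that achieves $1+2/e$, one opening may erase a constant fraction of all fractional mass, which creates strong correlations. We *damp* such an opening: it happens more often and erases proportionally less. Every step then moves a bounded amount of mass, and the disagreement stays concentrated.

A small bias in the opening rates controls the number of centers, but its effect on the service cost grows with time. We therefore stop early and finish with a cruder rounding. That rounding loses a constant factor only on a part of the cost that has already decayed. Finally, we pad the solution to exactly $k$ centers, separately at each distance scale around the anchor.

**Related Work.** Cohen-Addad et al. (2025) gave a $(2+\epsilon)$-approximation for k-median. Byrka et al. (2026a) matched it by iterative randomized rounding, and OpenAI (2026) reached $1+2/e+\epsilon$ in that framework. We use the potential function and the comparison inequality of the latter preprint, in the form given by Hajiaghayi et al. (2026), who also reprove the inequality. The constant $1+2/e$ comes from these works.

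Splitting large updates, biasing the rates, and bounding the number of centers by an exponential supermartingale are ideas of Byrka et al. (2026a,b). They, like OpenAI, first move the LP solution to a constant-size grid, which our early stop makes unnecessary. None of these works treats interactions between centers. Our handling of a constant surplus of centers adapts arguments of Awasthi et al. (2010) and Li and Svensson (2016).

Linearizing a quadratic form by enumerating a sample is a classical idea (Arora et al., 1999; Lipton et al., 2003; Alon et al., 2013; Barman, 2015). Abboud et al. (2022) give a quasi-polynomial approximation scheme for *maximizing* the sum of pairwise distances, a problem with no clients to serve.

## 2 A $(1+2/e+\epsilon)$-APPROXIMATION

**Preliminaries and Problem Definitions**

**Definition 2.1.** An instance of REC k-MEDIAN consists of finite sets $C$ and $F$, a rational metric $d$ on $C\cup F$, an integer $1\le k\le|F|$, and $\lambda\ge0$. For $S\subseteq F$ let
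$$\operatorname{serv}(S)=\sum_{j\in C}d(j,S),\qquad \operatorname{dis}(S)=\frac12\sum_{i,i'\in S}d(i,i').$$
We seek a $k$-subset $S$ of $F$ minimizing $\operatorname{serv}(S)+\lambda\operatorname{dis}(S)$.

**Definition 2.2.** A list of $k$-subsets of $F$ is an *$(a,b)$-cover* if, for every $k$-subset $O$ of $F$, it contains a set $S$ with $\operatorname{serv}(S)\le a\operatorname{serv}(O)$ and $\operatorname{dis}(S)\le b\operatorname{dis}(O)$.

For every $\lambda$, the best member of an $(a,b)$-cover is a $\max\{a,b\}$-approximation.

We say that $F$ has *negative type* if there are Euclidean vectors $\chi_i$ with $d(i,i')=|\chi_i-\chi_{i'}|^2$ for all $i,i'\in F$. Finite subsets of $\ell_1$ and $\ell_2$ have negative type (Deza and Laurent, 1997).

We write $n=|C\cup F|$, $\beta=1+2/e$, and $w(S)=\sum_{i\in S}w_i$. Running times omit a factor polynomial in the input length.

**Theorem 2.3.** *For every $\epsilon\in(0,1)$, there are randomized algorithms that compute, with probability at least $1-2^{-n}$,*

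1. *a $(\beta+\epsilon,\,1+\epsilon)$-cover in time $n^{O(\epsilon^{-2}\log n+\epsilon^{-10})}$, in every metric;*
2. *a $(\beta+\epsilon,\,1+\epsilon)$-cover in time $n^{O(\epsilon^{-10})}$, if $F$ has negative type;*
3. *a $(\beta+\epsilon,\,2+\epsilon)$-cover in time $n^{O(\epsilon^{-10})}$, in every metric.*

We fix the constants
$$\delta=\frac1{\lceil32/\epsilon\rceil},\qquad T=\Big\lceil\ln\frac{30}{\delta^3}\Big\rceil,\qquad \eta=\frac{\delta^3}{30T},$$
$$L=\frac4\eta,\qquad K=\frac{6(L+1)}{\eta^2},\qquad c=3+\Big\lceil\frac{8\ln(1/\delta)}{\eta^2}\Big\rceil .$$
Both $K$ and $c/\delta^2$ are $O(\epsilon^{-10})$. If $k<K+2c$, we list all $k$-subsets. From now on we assume $k\ge K+2c$.

**Reduction.** Fix a $k$-subset $O$. We describe the guesses that are correct for $O$, and the algorithm tries all possibilities.

Following Spoerhase et al., we guess the anchor $i^*\in O$ that minimizes $\Gamma=\sum_{o\in O}d(o,i^*)$. Then $k\Gamma\le2\operatorname{dis}(O)$. We also guess a power of two and divide all distances by it, so that $k/2<\Gamma\le k$. There are polynomially many choices. For $i\in F$ and $u,w\in\mathbb R^F$, define
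$$f_i=1+d(i,i^*),\qquad \|w\|=\sum_if_i|w_i|,\qquad \langle u,w\rangle=\sum_{i,i'}u_iw_{i'}d(i,i'),$$
and let $\operatorname{dis}(w)=\frac12\langle w,w\rangle$. The triangle inequality gives $d(i,i')\le f_if_{i'}$. Hence
$$|\langle u,w\rangle|\le\|u\|\,\|w\|,\qquad \|\mathbf 1_O\|\le2k,\qquad k^2\le4\operatorname{dis}(O).\tag{1}$$

The *profile* of $w$ is the function $\pi_w(h)=\sum_iw_id(h,i)$ on $F$. We write $\pi_O$ for the profile of $\mathbf 1_O$, and we guess an upper bound $\psi$ on it.

- For parts 1 and 2, we guess a multiset $Q$ of at most $s$ facilities and put
$$\psi(h)=\frac{2k}s\sum_{i\in Q}\frac{d(h,i)}{f_i}+\delta kf_h.$$
Here $s=\lceil3\delta^{-2}\ln(2n)\rceil$ in part 1 and $s=4\delta^{-2}$ in part 2.
- For part 3, we guess $\psi(i^*)=\lceil\Gamma\rceil$ and put $\psi=\infty$ elsewhere.

Call a facility $i$ *heavy* if $f_i>k/K$. We guess the set $Y$ of heavy members of $O$, which has size less than $2K$ by (1). Finally, we guess a set $Z\subseteq O$ of $c$ *spare* centers with $\operatorname{serv}(O\setminus Z)\le(1+\delta)\operatorname{serv}(O)$. Lemma 2.6 will cover the case where no such set exists.

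We then minimize $\sum_{i,j}d(i,j)x_{ij}$ subject to
$$\begin{aligned}
&\textstyle\sum_ix_{ij}=1,\quad 0\le x_{ij}\le w_i\le1 &&(i\in F,\ j\in C),\\
&x_{ij}=0 &&(i\in Z,\ j\in C),\\
&w_i=1 &&(i\in Y\cup Z\cup\{i^*\}),\\
&w_i=0 &&(i\notin Y\text{ heavy}),\\
&w\ge0,\quad w(F)=k,\quad \|w\|\le2k,\quad \pi_w\le\psi .
\end{aligned}\tag{LP}$$

**Analysis.** We first show that some sample describes the profile of $O$.

**Lemma 2.4.** *In parts 1 and 2, some choice of $Q$ gives $\pi_O(h)\le\psi(h)\le\pi_O(h)+2\delta kf_h$ for all $h\in F$.*

*Proof.* Make $s$ independent draws. Each returns $i\in O$ with probability $f_i/(2k)$, and returns nothing with the remaining probability. Let $Q$ consist of the facilities returned.

For $h\in F$, give a draw the score $d(h,i)/(f_hf_i)$ if it returns $i$, and $0$ otherwise. Scores lie in $[0,1]$ and have mean $\pi_O(h)/(2kf_h)$. It suffices that, for every $h$, the average score is within $\delta/2$ of its mean.

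In part 1, Hoeffding's inequality bounds the failure probability for one $h$ by $2e^{-s\delta^2/2}<1/n$. So a good outcome exists.

In part 2, translate the vectors so that $\chi_{i^*}=0$, and hence $|\chi_i|^2=f_i-1$. Then
$$a_h=\frac{(f_h-1,\ 1,\ -\sqrt2\chi_h)}{f_h},\qquad b_i=\frac{(1,\ f_i-1,\ \sqrt2\chi_i)}{f_i}$$
are unit vectors, and $a_h\cdot b_i$ is the score. Associate with each draw the vector $b_i$, or $0$ if it returns nothing. The average of these $s$ vectors has expected squared distance at most $1/s=\delta^2/4$ from its mean. Some outcome therefore has distance at most $\delta/2$. By Cauchy–Schwarz, it is good for all $h$ at once. □

**Lemma 2.5.** *For the correct guesses, (LP) has value at most $(1+\delta)\operatorname{serv}(O)$. Every feasible solution satisfies $\operatorname{dis}(w)\le\operatorname{dis}(O)+4\delta k^2$ in parts 1 and 2, and $\operatorname{dis}(w)\le2\operatorname{dis}(O)+4\delta k^2$ in part 3.*

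*Proof.* The vector $w=\mathbf 1_O$ is feasible, with every client assigned to its nearest center in $O\setminus Z$. This gives the first claim.

Now let $w$ be any feasible vector. In parts 1 and 2,
$$2\operatorname{dis}(w)-2\operatorname{dis}(O)=\sum_h(w+\mathbf 1_O)_h\big(\pi_w(h)-\pi_O(h)\big)\le2\delta k\,\|w+\mathbf 1_O\|\le8\delta k^2.$$
In part 3, the triangle inequality gives $\operatorname{dis}(w)\le k\,\pi_w(i^*)\le k(\Gamma+1)\le2\operatorname{dis}(O)+k$, and $k\le\delta k^2$. □

If there are no spare centers, then almost every center is costly to delete. In that case we can locate the centers directly.

**Lemma 2.6.** *In time $n^{O(c/\delta^2)}$ one can compute a list of $k$-subsets with the following property. Let $O$ be a $k$-subset, let $Z\subseteq O$ with $|Z|<c$, and let $O'=O\setminus Z$. Suppose that*
$$\operatorname{serv}(O'\setminus\{o\})>\Big(1+\frac\delta{2c}\Big)\operatorname{serv}(O')\quad\text{for all }o\in O'.$$
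*Then some listed $S$ has $\operatorname{serv}(S)\le(1+5\delta)\operatorname{serv}(O')$ and $\operatorname{dis}(S)\le(1+16\delta)\operatorname{dis}(O)$.*

*Proof.* Guess $Z$. The algorithm of Jain and Vazirani (2001) gives a set $M$ of $|O'|$ facilities with $\operatorname{serv}(M)\le6\operatorname{serv}(O')$. For $o\in O'$, let $C_o$ be its cluster of clients and let $\ell_o=d(o,O'\setminus\{o\})$. Deleting $o$ costs at most $|C_o|\ell_o$, so $|C_o|\ell_o>\frac\delta{2c}\operatorname{serv}(O')$.

Call $o$ *missed* if $d(o,M)>\delta\ell_o$. For a missed center,
$$\sum_{j\in C_o}\big(d(j,o)+d(j,M)\big)\ge|C_o|\,d(o,M)>\frac{\delta^2}{2c}\operatorname{serv}(O').$$
The left-hand sides sum to at most $7\operatorname{serv}(O')$. So at most $14c/\delta^2$ centers are missed.

Define the *proxy* $t_o$ to be $o$ if $o$ is missed, and the member of $M$ nearest to $o$ otherwise. Then $d(o,t_o)\le\delta\ell_o$, and therefore
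$$(1-2\delta)d(o,o')\le d(t_o,t_{o'})\le(1+2\delta)d(o,o').\tag{2}$$
The proxies are thus distinct. Their set arises from $M$ by at most $14c/\delta^2$ swaps, so we can guess it.

For a proxy $t$, let $\ell'_t$ be its distance to the nearest other proxy. Let $F_t$ consist of the facilities outside $Z$ within distance $2\delta\ell'_t$ of $t$. By (2), $F_{t_o}$ contains $o$ and lies within distance $4\delta\ell_o$ of $o$. Since $8\delta<1$, these sets are disjoint. Assign each client to its nearest proxy. From each $F_t$, pick the facility of least total distance to the clients of $t$. Let $S$ consist of these facilities and $Z$, so that $|S|=k$.

If $j\in C_o$ is assigned to $t_{o'}$ with $o'\ne o$, then
$$d(j,o')\le d(j,o)+\delta(\ell_o+\ell_{o'})\le d(j,o)+2\delta\big(d(j,o)+d(j,o')\big).$$
Hence $d(j,o')\le(1+5\delta)d(j,o)$. Each center of $O'$ was a candidate for its own proxy, so the bound on the service cost follows.

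Finally, $S$ arises from $O$ by moving each $o\in O'$ by at most $4\delta\ell_o$. This adds at most $4\delta k\sum_o\ell_o$ to the disagreement. We have $(|O'|-1)\sum_o\ell_o\le2\operatorname{dis}(O)$ and $|O'|-1\ge k/2$. So the increase is at most $16\delta\operatorname{dis}(O)$. □

The last ingredient is the rounding theorem, which we prove in Section 3.

**Theorem 2.7.** *There is a randomized polynomial-time algorithm that, given a feasible solution $(x,w)$ of (LP), returns with probability at least $\delta$ a set $S$ of exactly $k$ facilities with*
$$\operatorname{serv}(S)\le(\beta+20\delta)\sum_{i,j}d(i,j)x_{ij}\qquad\text{and}\qquad\operatorname{dis}(S)\le\operatorname{dis}(w)+4\delta k^2.$$

*Proof of Theorem 2.3.* For every guess with a feasible (LP), we round an optimal solution $2n/\delta$ times. We output all resulting $k$-subsets, together with the list of Lemma 2.6. This takes time $n^{O(s+K+c/\delta^2)}$, where $s=0$ in part 3.

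Fix $O$ and start with $Z=\varnothing$. While $|Z|<c$, move a center of $O\setminus Z$ into $Z$ if this increases $\operatorname{serv}(O\setminus Z)$ by a factor of at most $1+\delta/(2c)$. At the end, $\operatorname{serv}(O\setminus Z)\le(1+\delta)\operatorname{serv}(O)$.

If this process stops with $|Z|<c$, then Lemma 2.6 supplies the required set, because $(1+5\delta)(1+\delta)\le\beta$.

Otherwise $Z$ is a set of spare centers. By Lemma 2.5, Theorem 2.7 and (1), a successful rounding for the correct guesses has service cost at most $(\beta+24\delta)\operatorname{serv}(O)$. Its disagreement is at most $(1+32\delta)\operatorname{dis}(O)$, or $(2+32\delta)\operatorname{dis}(O)$ in part 3. The probability that all repetitions fail is at most $e^{-2n}$. A union bound over the at most $2^n$ sets $O$ completes the proof. □

## 3 ROUNDING VIA DAMPED OPENINGS

In this section we prove Theorem 2.7. We describe the algorithm, state its properties as lemmas, and derive the theorem. The lemmas are proved in Appendix A.

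We use the erasure rule of Hajiaghayi et al. (2026). Let $z\in[0,1]^F$ with $z(F)\ge1$, and let $p\in(0,1/2]$. The indices $h,i$ range over the support of $z$. If $z_i<1$, let $r_i>0$ be the least radius for which
$$q_{hi}=\min\Big\{1,\frac{(1-d(h,i)/r_i)_+}{p}\Big\}\qquad\text{satisfies}\qquad\sum_hz_hq_{hi}=1.\tag{3}$$
If $z_i=1$, put $r_i=0$, $q_{ii}=1$, and $q_{hi}=0$ for $h\ne i$. In both cases $q_{ii}=1$ and $\sum_hz_hq_{hi}=1$. In the undamped process, opening $h$ erases a fraction $q_{hi}$ of $z_i$.

The parameter $p$ changes over time according to the function
$$A(v)=1+2\int_0^1(1-e^{-\xi v})\,d\xi,\qquad v\in[0,1].$$
This function is increasing and concave, with $A(0)=1$ and $A(1)=\beta$. It satisfies $\frac12<A'\le1$, $|A''|\le\frac23$ and $|A'''|\le\frac12$.

Let
$$U=\{i:0<w_i<1\},\qquad I=\{i^*\}\cup\{i\notin Z:w_i=1\}.$$
Partition $U$ into the *scales* $U_\ell=\{i\in U:2^\ell\le f_i<2^{\ell+1}\}$. Put $\tau=\eta/(4n)$ and $N=T/\tau$.

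---

**Algorithm 1: Damped Rounding**

1. Set $H:=I$. Set $z:=w$ on $I\cup U$ and $z:=0$ elsewhere.
2. For $t=0,\dots,N-1$:
   - Let $v_t=(1-\tau)^t$. Choose a rational $p$ with $0\le A'(v_t)/2-p\le\eta$, and compute $q$ from $z$ and $p$.
   - For every $h$ in the support of $z$, let $\mathrm{out}_h=\sum_iz_iq_{hi}$ and $\theta_h=\min\{1,L/\mathrm{out}_h\}$.
   - Let $\sigma_h=1+\eta$ if $\mathrm{out}_h>1$, and $\sigma_h=1$ otherwise. Let $\rho_h=\sigma_hz_h/\theta_h$.
   - *Fire* at most one facility, choosing $h$ with probability $\tau\rho_h$.
   - If $h$ fires, add it to $H$ and set $z_i:=z_i(1-\theta_hq_{hi})$ for all $i\in U$.
3. Sample a set $J$ from $z$ by Lemma 3.4.
4. From each $U_\ell\setminus H$, take any $(\lceil w(U_\ell)\rceil-|H\cap U_\ell|)_+$ facilities. Let $B$ be the set of all these facilities.
5. If $|H\cup J|>k$, fail. Otherwise return any $k$-set $S$ with $H\cup J\subseteq S\subseteq H\cup J\cup B\cup Z$.

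---

The factor $\theta_h$ is the damping and $\sigma_h$ is the bias. Facilities in $I$ keep the value $z_i=1$ throughout, and a facility may fire more than once.

The normalization in (3) gives
$$\sum_hz_h\,\mathrm{out}_h=\sum_hz_h,\qquad \kappa_i:=\sum_h\rho_h\theta_hq_{hi}\in[1,1+\eta].\tag{4}$$
Since $1/\theta_h\le1+\mathrm{out}_h/L$, it follows that $\sum_h\rho_h\le2n$. So the firing probabilities sum to less than one.

Step 4 is possible because $w(U_\ell)\le|U_\ell|$. The set $H\cup B\cup Z$ contains every facility with $w_i=1$ and at least $w(U)$ members of $U$. It therefore has at least $k$ elements, and Step 5 is well defined.

### 3.1 Disagreement and the Number of Centers

Let $m_t\in\mathbb R_{\ge0}^F$ agree with $w$ outside $U$. For $i\in U$, let its $i$-th coordinate be the value $z_i$ after $t$ iterations plus the number of times $i$ has fired so far. Thus $m_0=w$. Put $\Delta_t=m_{t+1}-m_t$. We write $\mathbb E_t$ for expectation conditioned on the first $t$ iterations.

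The first lemma says that $m_t$ is almost a martingale and has small steps.

**Lemma 3.1.** *In every iteration, $\sum_i|\Delta_{t,i}|\le L+1$, and*
$$\|\mathbb E_t\Delta_t\|\le6\tau\eta k,\qquad\mathbb E_t\|\Delta_t\|\le6\tau k,\qquad\mathbb E_t\|\Delta_t\|^2\le\tau\eta^2k^2.$$

These bounds control the quadratic term without any convexity.

**Lemma 3.2.** *We have $\mathbb E\|m_N\|\le3k$ and $\mathbb E|\operatorname{dis}(m_N)-\operatorname{dis}(w)|\le\delta^3k^2$.*

The bias favors firings that reduce the total mass. As a result, the $c$ spare centers absorb the surplus.

**Lemma 3.3.** *With probability at least $1-\delta$, we have $|H\cup J|\le k-1$.*

### 3.2 Service Cost

Let $\operatorname{ball}(j,r)$ be the set of facilities within distance $r$ of $j$. Step 3 uses the following rounding. Harris et al. (2019) prove a coverage guarantee of this kind with a better constant. We give a short direct construction with the marginals we need.

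**Lemma 3.4.** *Given $z\in[0,1]^F$, one can sample in polynomial time a set $J$ with $|J|\le\lceil z(F)\rceil$ and $\mathbb P[i\in J]=z_i$ for all $i$, such that*
$$\mathbb P[d(j,J)\le24r]\ge\min\{1,z(\operatorname{ball}(j,r))\}\quad\text{for all }j\in C,\ r\ge0.$$

Fix a client $j$ and write $d_i=d(i,j)$. A *partial assignment* is a vector $u$ with $0\le u\le z$ and mass $y=u(F)\le1$. Its cost is $V=\sum_iu_id_i$. Given a backup distance $b\ge0$, its potential is
$$\phi_v(u,b)=\alpha(v,y)\,V+(1-y)\,b,\qquad\text{where }\alpha(v,y)=A(v)+A'(v)(y-v).$$
Concavity gives $\alpha(v,y)\ge A(y)\ge1$. Put $b_h=\min\{b,d_h\}$. The effect of an undamped opening of $h$ is
$$G_h=\min\big\{\phi_v(u',b_h):0\le u'_i\le u_i(1-q_{hi})\text{ for all }i\big\}-\phi_v(u,b).\tag{5}$$

**Theorem 3.5** (OpenAI, 2026; Hajiaghayi et al., 2026, Lemma 3.3 and Corollary 3.6). *Let $z\in[0,1]^F$ with $z(F)\ge1$. Let $v\in[0,1]$ and $p\in(0,1/2]$ with $0\le A'(v)/2-p\le\eta$. For every partial assignment $u$ and every $b\ge0$,*
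$$\sum_hz_hG_h\le vA''(v)(y-v)V+2\eta V.$$

Appendix B states the finite inequality behind this theorem and recalls the derivation, which does not depend on how $z$, $u$ and $b$ arose. The next lemma shows that the guarantee survives the damping, the bias and the early stop.

**Lemma 3.6.** *For every client $j$, we have $\mathbb E\,d(j,H\cup J)\le(\beta+\delta)\sum_id(i,j)x_{ij}$.*

### 3.3 Padding the Rounded Set

Having too few centers is also a problem, because the unused facilities may be very far from the anchor. This is why Step 4 repairs each scale from within that scale.

**Lemma 3.7.** *Let $g$ be the indicator vector of $B\cup(J\cap U)$. Then $\mathbb E\|g\|\le\delta^3k$.*

*Proof of Theorem 2.7.* By Lemmas 3.2, 3.3 and 3.7 and Markov's inequality, each of the following fails with probability at most $\delta$:
$$|H\cup J|\le k,\qquad\|m_N\|\le3k/\delta,\qquad\|g\|\le\delta^2k,\qquad\operatorname{dis}(m_N)\le\operatorname{dis}(w)+\delta^2k^2.$$
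By Lemma 3.6 and Markov's inequality, the bound
$$\operatorname{serv}(H\cup J)\le(1+10\delta)(\beta+\delta)\sum_{i,j}d(i,j)x_{ij}$$
holds with probability at least $1-1/(1+10\delta)\ge5\delta$. So all five statements hold together with probability at least $\delta$.

In that event the algorithm returns a $k$-set $S\supseteq H\cup J$. The service bound follows from $(1+10\delta)(\beta+\delta)\le\beta+20\delta$. Moreover, $\mathbf 1_S\le m_N+g$ coordinatewise, and $\operatorname{dis}$ is monotone on nonnegative vectors. By (1),
$$\operatorname{dis}(S)\le\operatorname{dis}(m_N)+\|m_N\|\,\|g\|+\tfrac12\|g\|^2\le\operatorname{dis}(w)+4\delta k^2.$$
There are $N=4nT/\eta$ iterations. The end of Appendix A shows how to run each of them in polynomial time. □

## 4 LOWER BOUNDS

The following consequences of known results show in what sense Theorem 2.3 is optimal. We use ETH in its version for randomized algorithms.

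**Theorem 4.1.** *Fix a rational $\epsilon\in(0,1/2)$.*

1. *Approximating* REC k-MEDIAN *within $\beta-\epsilon$ is NP-hard.*
2. *Under ETH, no polynomial-time algorithm has ratio $2-\epsilon$.*
3. *Ratio $2-\epsilon$ in time $n^{o(\log n)}$ would allow one to distinguish, in time $n^{o(\log n)}$, the random graph $G(n,\epsilon/4)$ from the same graph with a planted clique of size $\lceil n^{1/3}\rceil$.*

*Proof.* For $\lambda=0$ the problem is k-median, for which part 1 is known (Feige, 1998; Jain et al., 2002).

Given a graph and $k\ge2$, let $C=F$ be its vertex set. Put adjacent vertices at distance $1$ and all other pairs at distance $2$, and let $\lambda=8n/\epsilon$. Every service cost is at most $2n$. So a $k$-clique has total cost at most $(1+\epsilon/4)\lambda\binom k2$. A $k$-set with edge density at most $\epsilon/2$ has cost at least $(2-\epsilon/2)\lambda\binom k2$. Since $(2-\epsilon)(1+\epsilon/4)<2-\epsilon/2$, ratio $2-\epsilon$ distinguishes graphs with a $k$-clique from graphs whose $k$-sets all have density at most $\epsilon/2$.

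Under ETH this is impossible in polynomial time, even with $n^{-1/(\log\log n)^{O(1)}}$ in place of $\epsilon/2$ (Manurangsi, 2017, Theorem 1). This proves part 2.

For part 3, take $k=\lceil n^{1/3}\rceil$. By a Chernoff bound, $G(n,\epsilon/4)$ has a $k$-set of density above $\epsilon/2$ with probability at most $n^k\exp(-\epsilon\binom k2/12)=o(1)$. □

## 5 CONCLUSION, LIMITATIONS, AND FUTURE WORK

Unless NP has randomized quasi-polynomial-time algorithms, the quasi-polynomial approximation threshold of reconciliation k-median is exactly $1+2/e$, the same as for k-median. In metrics of negative type we reach this ratio in polynomial time. For $\ell_1$, it is also optimal under the Johnson Coverage Hypothesis, already for $\lambda=0$ (Cohen-Addad et al., 2022).

Our algorithms are randomized, and their exponents are far too large for practical use. We also do not expect $1+2/e$ to be optimal for Euclidean distances, where k-median has a $1.71955$-approximation (Byrka et al., 2026b). It remains open whether the two problems have the same threshold there.

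## A OMITTED PROOFS OF SECTION 3

Let $\zeta_t$ be the value of $\sum_{i\in U}f_iz_i$ after $t$ iterations. No $z_i$ ever increases. By (4), each $z_i$ with $i\in U$ shrinks in expectation by the factor $1-\tau\kappa_i\le1-\tau$. Hence
$$\zeta_t\le2k\ \text{ always},\qquad\mathbb E\,\zeta_N\le2e^{-T}k.\tag{6}$$

*Proof of Lemma 3.1.* Let $i\in U$ with $z_i>0$. The anchor has mass one, and its coefficient in (3) reaches one at radius $d(i,i^*)/(1-p)$. So $r_i\le2d(i,i^*)$, and $q_{hi}>0$ implies $f_h\le3f_i$. Also, $q_{hi}=0$ for $h\in U$ and $i\in I$. Therefore
$$\sum_{h\in U}f_hz_h\,\mathrm{out}_h\le\sum_{i\in U}3f_iz_i\sum_hz_hq_{hi}=3\zeta_t\le6k.\tag{7}$$

For $i\in U$ in the support of $z$, we have $\mathbb E_t\Delta_{t,i}=\tau(\rho_i-\kappa_iz_i)$, and
$$|\rho_i-\kappa_iz_i|\le|\sigma_i-\kappa_i|z_i+\sigma_iz_i\Big(\frac1{\theta_i}-1\Big)\le\eta z_i+\frac\eta2z_i\,\mathrm{out}_i.$$
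All other coordinates of $\Delta_t$ vanish. With (6) and (7), this gives $\|\mathbb E_t\Delta_t\|\le5\tau\eta k$. It also gives
$$\mathbb E_t\|\Delta_t\|\le\tau\sum_{i\in U}f_i(\rho_i+\kappa_iz_i)\le\tau\big(5\eta k+2(1+\eta)\zeta_t\big)\le6\tau k.$$

A firing of $h$ adds at most one unit and erases at most $\theta_h\mathrm{out}_h\le L$ units. So $\sum_i|\Delta_{t,i}|\le L+1$. No member of $U$ is heavy, so $\|\Delta_t\|\le(L+1)k/K$. Hence
$$\mathbb E_t\|\Delta_t\|^2\le\frac{6\tau(L+1)k^2}K=\tau\eta^2k^2.\qquad\square$$

*Proof of Lemma 3.2.* Since $m_t\ge0$, the quantity $\|m_t\|$ is linear in $m_t$. It starts at a value of at most $2k$. By Lemma 3.1, its accumulated drift is at most $6\eta Tk$ in absolute value, and its martingale part has variance at most $T\eta^2k^2$. So for all $t\le N$,
$$\big(\mathbb E\|m_t\|^2\big)^{1/2}\le2k+7\eta Tk\le3k.$$

Next, expand
$$\operatorname{dis}(m_N)-\operatorname{dis}(w)=\sum_t\langle m_t,\mathbb E_t\Delta_t\rangle+\sum_t\langle m_t,\Delta_t-\mathbb E_t\Delta_t\rangle+\frac12\sum_t\langle\Delta_t,\Delta_t\rangle.$$
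We bound the three terms using (1) and Lemma 3.1.

- The first has expected absolute value at most $N\cdot3k\cdot6\tau\eta k=18\eta Tk^2$.
- The second is a martingale with variance at most $\sum_t\mathbb E\big[\|m_t\|^2\,\mathbb E_t\|\Delta_t\|^2\big]\le9T\eta^2k^4$. Its expected absolute value is thus at most $3\eta Tk^2$.
- The third has expected absolute value at most $T\eta^2k^2/2$.

The total is at most $22\eta Tk^2\le\delta^3k^2$. □

*Proof of Lemma 3.3.* Put $\gamma_h=1-\theta_h\mathrm{out}_h\in[1-L,1]$. If $h\in U$ fires, then $m_t(U)$ changes by $\gamma_h$. If $h\in I$ fires, it changes by $-\theta_h(\mathrm{out}_h-1)\le\gamma_h$. By (4),
$$\Lambda:=\sum_hz_h(1-\mathrm{out}_h)_+=\sum_hz_h(\mathrm{out}_h-1)_+.$$

Let $\nu=\eta^2/8$. If $\mathrm{out}_h\le1$, then $\rho_h=z_h$ and $e^{\nu\gamma_h}-1\le\nu(1+\nu)(1-\mathrm{out}_h)$.

If $\mathrm{out}_h>1$, then $\gamma_h<0$ and $\nu|\gamma_h|\le\eta/2$. So $e^{\nu\gamma_h}-1\le-\nu(1-\eta/4)|\gamma_h|$. In this case we also have
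$$\rho_h|\gamma_h|=(1+\eta)z_h\Big(\mathrm{out}_h-\frac1{\theta_h}\Big)\ge(1+\eta)\Big(1-\frac\eta4\Big)z_h(\mathrm{out}_h-1).$$
Summing over $h$ yields
$$\sum_h\rho_h(e^{\nu\gamma_h}-1)\le\nu\Lambda\big[1+\nu-(1+\eta)(1-\eta/4)^2\big]\le0.$$
Thus $\exp(\nu\,m_t(U))$ is a supermartingale, and
$$\mathbb P[m_N(U)>w(U)+c-3]\le e^{-\nu(c-3)}\le\delta.$$

We have $I\subseteq J$ and $|I|+w(U)\le k-c+1$. Outside the event above, Lemma 3.4 therefore gives
$$|H\cup J|\le|H\cap U|+\lceil z(F)\rceil\le|I|+m_N(U)+1\le k-1.\qquad\square$$

*Proof of Lemma 3.4.* Let $R_0$ be the least positive distance. Let $R_\ell=4^\ell R_0$, up to the first value that is at least the diameter. Starting from the partition $\mathcal P_{-1}$ of $F$ into singletons, we build successively coarser partitions $\mathcal P_\ell$ whose parts have diameter at most $4R_\ell$.

Given $\mathcal P_{\ell-1}$, let $W_j$ be the union of its parts that meet $\operatorname{ball}(j,R_\ell)$. Then
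$$\operatorname{ball}(j,R_\ell)\subseteq W_j\subseteq\operatorname{ball}(j,2R_\ell).$$
Scan the nonempty sets $W_j$ in order of nonincreasing $z$-mass, and select each one that is disjoint from those selected before. The selected sets and the untouched parts form $\mathcal P_\ell$. Every nonempty $W_j$ meets a selected set of at least its own mass, and that set lies in $\operatorname{ball}(j,6R_\ell)$.

Order $F$ so that every part of every partition is consecutive. In this order, lay out half-open intervals of lengths $z_i$ on $[0,z(F))$. Choose $\xi\in[0,1)$ uniformly. Let $J$ consist of the facilities whose intervals meet $\xi+\mathbb Z$. The size bound and the marginals are immediate. Moreover, $J$ meets each part $W$ with probability $\min\{1,z(W)\}$.

If $r<R_0$, then $\operatorname{ball}(j,r)\subseteq\{j\}$, and the claim follows from the marginals. Otherwise some level $\ell$ has $R_\ell\le4r$ and $\operatorname{ball}(j,r)\subseteq\operatorname{ball}(j,R_\ell)$. The selected set found above for $j$ at that level proves the claim. □

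*Proof of Lemma 3.6.* For the analysis, we maintain a partial assignment $u$ and the backup distance $b=d(j,H)$. Initially $u_i=x_{ij}$. If $h$ fires in iteration $t$, let $u^h$ attain the minimum in (5) for $v=v_t$, and replace $u$ by
$$u'=(1-\theta_h)u+\theta_hu^h.$$
Then $u'_i\le u_i(1-\theta_hq_{hi})$, so $u\le z$ is preserved. Let $V_t$ and $\Phi_t$ be the values of $V$ and $\phi_{v_t}(u,b)$ after $t$ iterations. We have $\Phi_0=\beta V_0$. By (4), we also have $\mathbb EV_N\le e^{-T}V_0$.

Fix an iteration $t$ and write $v=v_t$. Primes denote values after the iteration.

*Damping.* Along the segment from $u$ to $u^h$, both $y$ and $V$ are affine and nonincreasing. Their product is therefore convex, and so is $\phi_v(\cdot,b_h)$. Since $\phi_v(u,b_h)\le\phi_v(u,b)$, a firing of $h$ changes $\phi_v$ by at most $\theta_hG_h$. Hence
$$\mathbb E_t\phi_v(u',b')-\Phi_t\le\tau\sum_h\sigma_hz_hG_h\le\tau\sum_hz_hG_h+\tau\eta\sum_hz_h(G_h)_+.\tag{8}$$

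*Bias.* Choosing the vector with coordinates $u_i(1-q_{hi})$ in (5) shows that $G_h\le b_h\sum_iu_iq_{hi}$. Fix $i$. We bound $\sum_hz_hq_{hi}b_h$ by splitting $z_h$ into $u_h$ and $z_h-u_h$.

The first part contributes at most $\sum_hu_hd_h=V$. The second part has total weight
$$\sum_h(z_h-u_h)q_{hi}=(1-y)+\sum_hu_h(1-q_{hi}).$$
Whenever $q_{hi}>0$, we have $b_h\le\min\{b,d_i+r_i\}$. From (3), we also have $(1-q_{hi})r_i\le d(h,i)\le d_h+d_i$. Thus
$$\sum_hz_hq_{hi}b_h\le V+(1-y)b+\sum_hu_h(1-q_{hi})(d_i+r_i)\le(1-y)b+2d_i+2V.$$
Multiplying by $u_i$ and summing gives
$$\sum_hz_h(G_h)_+\le(1-y)b+4V\le4\Phi_t.\tag{9}$$

*Change of parameter.* We have $\partial_v\alpha=A''(v)(y-v)$ and $|\partial_v^2\alpha|\le7/6$. Since $v'=v-\tau v$, Taylor's theorem gives
$$\phi_{v'}(u',b')-\phi_v(u',b')\le-\tau vA''(v)(y'-v)V'+\tau^2V.$$
The product $(y'-v)V'$ differs from $(y-v)V$ only if some facility fires. This has probability at most $2n\tau$, and the difference is at most $2V$. Using $|A''|\le2/3$ and $4n\tau=\eta$, we get
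$$\mathbb E_t\big[\phi_{v'}(u',b')-\phi_v(u',b')\big]\le-\tau vA''(v)(y-v)V+\tau\eta V.\tag{10}$$

Now add (8) and (10), and apply (9) and Theorem 3.5. The terms with $A''$ cancel. Since $V\le\Phi_t$, we obtain $\mathbb E_t\Phi_{t+1}\le(1+7\eta\tau)\Phi_t$. Therefore $\mathbb E\Phi_N\le e^{7\eta T}\beta V_0$.

*The final rounding.* Condition on the state after the loop. By Lemma 3.4 and $u\le z$,
$$\mathbb E\,d(j,H\cup J)=\int_0^b\mathbb P[d(j,J)>r]\,dr\le\int_0^b\Big(1-y+\sum_{i:\,24d_i>r}u_i\Big)dr\le(1-y)b+24V_N.$$
The right-hand side is at most $\Phi_N+23V_N$. Removing the conditioning gives the bound $(e^{7\eta T}\beta+23e^{-T})V_0\le(\beta+\delta)V_0$. □

*Proof of Lemma 3.7.* For each nonempty scale,
$$|B\cap U_\ell|\le1+|m_N(U_\ell)-w(U_\ell)|+\big(m_N(U_\ell)-|H\cap U_\ell|\big).$$
Also $\|\mathbf 1_B\|\le2\sum_\ell2^\ell|B\cap U_\ell|$. We bound the sums of the three terms with weights $2^\ell$.

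For the first term, no member of $U$ is heavy. So $\sum_\ell2^\ell\le2k/K\le\eta k/2$.

For the second term, write $m_N(U_\ell)-w(U_\ell)$ as its accumulated drift plus a martingale $M_\ell$. By Lemma 3.1, the absolute drifts have weighted sum at most $6\eta Tk$. The same lemma gives
$$\sum_\ell2^\ell\,\mathbb EM_\ell^2\le\sum_t\sum_\ell2^\ell\,\mathbb E\big[\Delta_t(U_\ell)^2\big]\le(L+1)\sum_t\mathbb E\|\Delta_t\|\le6(L+1)Tk.$$
By Cauchy–Schwarz,
$$\sum_\ell2^\ell\,\mathbb E|M_\ell|\le\sqrt{\frac{2k}K\cdot6(L+1)Tk}=\sqrt{2T}\,\eta k\le2\eta Tk.$$

The third term counts the remaining $z$-mass and the repeated firings. By (6), the remaining mass has expected weight at most $2e^{-T}k$. A firing of $h\in U$ with $\theta_h=1$ sets $z_h$ to zero. So the number of repeated firings of $h$ is at most its number of firings with $\theta_h<1$. In one iteration, such a firing has probability at most $\tau\eta z_h\mathrm{out}_h/2$. By (7), their expected total weight is at most $3\eta Tk$.

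Altogether, $\mathbb E\|\mathbf 1_B\|\le23\eta Tk+4e^{-T}k$. By Lemma 3.4, $\mathbb E\|\mathbf 1_{J\cap U}\|=\mathbb E\zeta_N\le2e^{-T}k$. The sum is at most $\frac{29}{30}\delta^3k$. □

**Bit complexity.** Each radius in (3) solves a piecewise linear equation in $1/r_i$. To keep the numbers short, we round every $z_i$ up to a multiple of $1/D$ after each iteration. Here $D\ge n^2N/\eta$ is a common denominator of the $w_i$ with polynomially many bits.

This keeps zeros at zero, preserves $u\le z$, and never raises $z_i$ above its previous value. It changes each $\Delta_t$ by at most $\eta/N$ in norm, so the total change is at most $\eta$. The proofs leave room for this: Lemma 3.1 was proved with $5\tau\eta k$ in its drift bound, Lemma 3.3 has one center to spare, and Lemma 3.7 was proved with the factor $29/30$. All random choices are then among polynomially many outcomes whose probabilities have polynomial length.

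## B THE ONE-STEP INEQUALITY

We recall how Hajiaghayi et al. derive Theorem 3.5, to confirm that it applies to the states of Algorithm 1. Nothing in this appendix is new. Write $P=A'(v)/2$, $\mu=A(v)-1-2vP$, and $\alpha=\alpha(v,y)=1+\mu+2Py$.

**Theorem B.1** (OpenAI, 2026, Theorem 4.1; Hajiaghayi et al., 2026, Theorem 3.4). *Let $v\in[0,1]$ and $y\in(0,1]$. Let $h$ and $i$ be independent samples from a distribution on a finite set. Let $D_i,R_i\ge0$ and $q_{hi},s_i\in[0,1]$, with $\mathbb E_iD_i=1$. Suppose that $R_i(1-Pq_{hi})\le D_i+D_h$ whenever $q_{hi}<1$. Put $\bar q_i=\mathbb E_hq_{hi}$ and*
$$\begin{aligned}\mathcal E={}&\mathbb E_i\Big[(1-Ps_i)\big((1-\bar q_i)R_i-D_i-1\big)+\bar q_i\big(\mu D_i+(2-s_i)Py(D_i+1)\big)\Big]\\&-\mathbb E_{h,i}\big[(1-q_{hi})(D_h-\alpha D_i)_+\big].\end{aligned}$$
*Then $\mathcal E\le2P(y-v)^2/y$.*

*Derivation of Theorem 3.5.* If $y=0$, then $G_h\le0$ for all $h$. So let $y>0$. Put $y_h=\sum_iu_iq_{hi}$ and $V_h=\sum_iu_iq_{hi}d_i$. In (5), we may keep all surviving mass, or only the surviving mass with $\alpha d_i<d_h$. These two choices give
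$$G_h\le y_hb_h-\alpha V_h-2Py_h(V-V_h),$$
$$G_h\le d_h-\sum_iu_i(1-q_{hi})(d_h-\alpha d_i)_+-\phi_v(u,b).$$
We use the first bound with weight $z_h-u_h$ and the second with weight $u_h$.

Take the distribution $u/y$. For fixed $i$, the weights $(z_h-u_h)q_{hi}$ sum to $1-y\bar q_i$. Let $s_i$ be the average of $q_{hi}$ under these weights, or zero if they all vanish. Since $q_{hi}>0$ implies $b_h\le\min\{b,\,d_i+(1-pq_{hi})r_i\}$, we have
$$\sum_h(z_h-u_h)q_{hi}b_h\le(1-y)b+y(1-\bar q_i)\big(d_i+(1-ps_i)r_i\big).$$
From $2q_{hi}q_{hi'}\le q_{hi}^2+q_{hi'}^2$, we get
$$2\sum_h(z_h-u_h)y_hV_h\le\sum_iu_is_i(1-y\bar q_i)(V+yd_i).$$

After substitution, the terms with $b$ cancel. If $V=0$, then $u$ is supported on one facility $i$, with $d_i=0$ and $\bar q_i=1$. All other terms then vanish.

If $V>0$, put $D_i=yd_i/V$ and $R_i=yr_i/V$. These data satisfy the hypothesis of Theorem B.1, by (3), the triangle inequality and $p\le P$. Collecting terms gives
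$$\sum_hz_hG_h\le\big(1+3y-(1+y)\alpha-2Py\big)V+yV\mathcal E+(P-p)\,yV\,\mathbb E_i\big[s_i(1-\bar q_i)R_i\big].$$
The last term is at most $2\eta V$, because $(1-\bar q_i)R_i\le D_i+1$. The identity $(1+v)A(v)+vA'(v)=1+3v$ and its derivative show that
$$1+3y-(1+y)\alpha-2Py=vA''(v)(y-v)-2P(y-v)^2.$$
Theorem B.1 now gives the claim. □
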